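\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\def\bR{\mathbb{R}}
\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\e{\mathrm{e}}
\def\ta{\mathtt{a}}
\def\tb{\mathtt{b}}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\inte}{int}

\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{lema}{Lemma}[section]

\title[Lyapunov exponents of weakly contracting RDSs]{Lyapunov exponents of weakly contracting random dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the top Lyapunov exponent of random dynamical systems (RDSs) that are weakly contracting on average, meaning that the expected distances between two random orbits have a uniformly bounded sum. We show that this exponent can be positive. For every finite $r\ge2$, on every closed connected manifold of dimension at least six, each positive value is attained by a system of finitely many $C^r$ diffeomorphisms. The value zero is attained by $C^2$ systems on surfaces and, from dimension three on, by $C^r$ systems that synchronize at polynomial rates of arbitrarily high degree. In the other direction, for finitely many $C^2$ diffeomorphisms the uniform version of weak contraction excludes a positive exponent. For finitely many $C^2$ circle diffeomorphisms, and for bounded projective systems, either the sums grow at least logarithmically or the contraction is exponential.
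\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Two orbits of a random dynamical system synchronize when, driven by the same maps, they approach each other. The usual explanation is infinitesimal: a negative Lyapunov exponent makes nearby orbits converge, and recurrence brings distant orbits together. This leads to exponential contraction on average for a small power of the metric. It was established by Le Page \cite{LP} for projective actions and by Gelfert and Salcedo \cite{GS23} for circle diffeomorphisms. Barrientos and Malicet \cite{BM} developed a general theory for Lipschitz maps with negative exponents.

Much less is needed for statistical purposes. Following \cite{GS24}, Salcedo \cite{Sal} derived concentration inequalities and limit theorems from \emph{weak contraction on average}, which only asks that the expected distances between two orbits have a uniformly bounded sum. The example in \cite{Sal} that separates this condition from exponential contraction uses the maps $x-x^\alpha$, $\alpha\in[\frac54,\frac32]$, which are not $C^2$. The analytic map $x/(1+x)$, from another example there, misses the condition by a logarithm. For circle diffeomorphisms, the condition is checked through a negative exponent. This suggests a question: \emph{for smooth invertible maps, does weak contraction on average force a negative Lyapunov exponent?}

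One would at least expect it to exclude a positive exponent. For nondegenerate stochastic flows, a positive exponent makes the diagonal repelling for the two-point motion \cite{BS}; see also \cite{Vor} for a degenerate equation and \cite{DT} for a recent discussion concerning autoregressions. The closest counterexample that we know is due to Scheutzow and Vorkastner \cite{SV}, who found i.i.d.\ increasing maps of the line that synchronize despite a positive exponent. In their example the $C^1$ norms of the inverse maps have no logarithmic moment, and the unstable manifold is a single point. Neither can happen for finitely many $C^2$ diffeomorphisms of a closed manifold.

We show that the answer to the question is yes in dimension one and for projective systems, and no in every dimension greater than one. Our main result is that the exponent can even be positive, for finitely many diffeomorphisms of any finite smoothness. We know of no earlier system of finitely many $C^2$ diffeomorphisms of a closed manifold that has a positive exponent and in which every pair of orbits synchronizes almost surely.

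The definitions are in Section~\ref{sec:rds} and the results in Section~\ref{sec:main}. Section~\ref{sec:local} reduces the constructions to a local problem. Sections~\ref{sec:zero} and~\ref{sec:pos} solve that problem with zero and with positive exponent. Section~\ref{sec:rigid} proves the restrictions on the exponent, and the appendix contains an elementary estimate.

\subsection{Random dynamical systems}\label{sec:rds}
Let $(M,d)$ be a compact metric space and $\nu$ a probability measure on its continuous self-maps. Let $F_1,F_2,\dots$ be independent with law $\nu$, and put $G_n=F_n\circ\dots\circ F_1$ and $X_n^x=G_n(x)$. As in \cite{Sal}, set
\[
\lambda_n=\sup_{x,y\in M}\sum_{k=0}^n\bE\left[d(X_k^x,X_k^y)\right],
\qquad
u_n=\sup_{x,y\in M}\bE\left[d(X_n^x,X_n^y)\right].
\]
The RDS is \emph{weakly contracting on average} if $\sup_n\lambda_n<\infty$, and \emph{uniformly weakly contracting on average} if $\sum_nu_n<\infty$. It is \emph{contracting on average for $d^\alpha$}, where $0<\alpha\le1$, if there are $C,c>0$ such that
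\[
\bE\left[d(X_n^x,X_n^y)^\alpha\right]\le C\e^{-cn}d(x,y)^\alpha\qquad\text{for all }x,y,n.
\]

Under weak contraction on average, $d(X_n^x,X_n^y)\to0$ almost surely for all $x,y$, and there is a unique stationary measure $\eta$; see \cite{Sal}. If $\nu$ is finitely supported on diffeomorphisms of a closed manifold, its \emph{top Lyapunov exponent} is then the $\bP\otimes\eta$-almost sure limit
\[
\chi(\nu)=\lim_{n\to\infty}\frac1n\log\|DG_n(x)\|.
\]
Contraction on average for some $d^\alpha$ implies $\chi(\nu)<0$, by letting $y\to x$ and applying Jensen's inequality.

\subsubsection{Notations}
Manifolds are smooth and carry a Riemannian distance. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the time or on the initial point. We fix a smooth even function $\psi\colon\bR\to[0,1]$ with $\psi(t)=0$ for $|t|\le1$ and $\psi(t)=1$ for $|t|\ge2$.

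\subsection{Main results}\label{sec:main}

\begin{theoremA}\label{thm:A}
Let $M$ be a closed connected manifold of dimension at least $6$. For every integer $r\ge2$ and every $\chi>0$, there is a finitely supported probability measure $\nu$ on $\Diff^r(M)$ whose RDS is weakly contracting on average and satisfies $\chi(\nu)=\chi$.
\end{theoremA}

The construction uses a coordinate $w$ that vanishes on the support of $\eta$ but decays only polynomially along an open set of orbits. It controls a linear cocycle that has a positive exponent when $w=0$ and contracts along those orbits. The coordinate $w$ is supplied by the first part of the next result.

\begin{theoremA}\label{thm:B}
Let $M$ be a closed connected manifold.
\begin{enumerate}[\rm(i)]
\item If $\dim M\ge3$, then for every integer $r\ge2$ and all $1<p<q$ there is a finitely supported $\nu$ on $\Diff^r(M)$ with $\chi(\nu)=0$ and
\[
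c\,n^{-q}\le u_n\le C\,n^{-p}\qquad(n\ge1).
\]
\item If $\dim M\ge2$, there is a finitely supported $\nu$ on $\Diff^2(M)$ whose RDS is weakly contracting on average and satisfies $\chi(\nu)=0$.
\end{enumerate}
\end{theoremA}

The last result shows that uniform weak contraction cannot be achieved in Theorem~\ref{thm:A}, and that the dimension cannot be lowered in Theorem~\ref{thm:B}(ii).

\begin{theoremA}\label{thm:C}
\leavevmode
\begin{enumerate}[\rm(i)]
\item Let $\nu$ be finitely supported on the $C^2$ diffeomorphisms of a closed manifold. If some ergodic stationary measure has a positive top exponent, then $u_n\ge c/n$ for all $n\ge1$.
\item Assume one of the following:
\begin{enumerate}[\rm(a)]
\item $M$ is a compact interval or the circle, and $\nu$ is carried by injective $C^1$ maps $f$ for which $\log|f'|$ is uniformly bounded and uniformly Lipschitz;
\item $M$ is the projective space of $\bR^m$, $m\ge2$, with the metric $d(x,y)=|\sin\measuredangle(x,y)|$, and $\nu$ is carried by the projective maps of matrices $A$ with $\|A\|,\|A^{-1}\|\le C$.
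\end{enumerate}
Then either the RDS is contracting on average for some $d^\alpha$, or $\lambda_n\ge c\log n$ for all $n\ge1$.
\end{enumerate}
\end{theoremA}

Deterministic versions of the two examples in \cite{Sal} show that part (ii)(a) is sharp. On $[0,1]$, the map $x/(1+x)$ has $\lambda_n=\sum_{k=0}^n\frac1{k+1}$, so the logarithm cannot be improved. For $0<\beta<1$, the map $x-x^{1+\beta}/4$ has $u_n$ of order $n^{-1/\beta}$, so Lipschitz cannot be replaced by H\"older.

We do not know whether Theorems~\ref{thm:A} and~\ref{thm:B} hold for $C^\infty$ diffeomorphisms, or what the least dimension in Theorem~\ref{thm:A} is.

\section{From local models to closed manifolds}\label{sec:local}

Let $m\ge2$ and $0\le k<m$. Consider finitely many orientation-preserving $C^r$ diffeomorphisms of $\bR^m=\bR^k\times\bR^{m-k}$ of the form
\[
f_s(z,v)=(g_s(z),h_s(z,v)),\qquad h_s(z,0)=0,
\]
and let $(z_n,v_n)$ be an orbit driven by i.i.d.\ symbols $s$. Fix a compact box $I\subset\bR^k$ and a compact neighborhood $B$ of $0$ in $\bR^{m-k}$, and put $\tau=\inf\{n:v_n\notin B\}$. We call these data a \emph{local model} if the following conditions hold.
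\begin{enumerate}[\rm(M1)]
\item $g_s(I)\subset\inte I$ for all $s$, and $\bE|z_n-z_n'|\le C\e^{-cn}$ for any two orbits starting in $I$ and driven by the same symbols.
\item $\bE\sum_{n<\tau}|v_n|\le C$ for all initial points in $I\times B$.
\item There are $c_*>0$ and a nonempty open set $O\subset I\times B$ such that $\bP(\tau=\infty)\ge c_*$ for all initial points in $O$.
\end{enumerate}
Condition (M1) is void if $k=0$. The \emph{exponent} of the model is the top exponent of the unique stationary measure on $I\times\{0\}$. In all our models the derivative along this set is triangular, so the Lyapunov exponents are the averages of the logarithms of its diagonal entries.

\begin{proposition}\label{prop:glue}
Suppose that there is a $C^r$ local model on $\bR^m$ with exponent $\chi\ge0$. Then every closed connected manifold $M$ of dimension at least $m$ admits a finitely supported $\nu$ on $\Diff^r(M)$ whose RDS is weakly contracting on average and satisfies $\chi(\nu)=\chi$.
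\end{proposition}

\begin{proof}
After adding to $z$ coordinates that are halved at each step, we may assume that $\dim M=m$. Identify $\bR^m$ with an open subset of $M$ and put $Q'=I\times B$. Choose a compact box $I_0\subset\inte I$ containing every $g_s(I)$. After shrinking $O$, we can choose a closed ball $B_0\subset\inte B$ centered at $0$ such that $Q=I_0\times B_0$ is disjoint from $O$.

\medskip
\noindent\textbf{Step 1: The maps.}
By the disc theorem \cite{Pal}, a smooth orientation-preserving embedding of a closed $m$-ball into $\bR^m$ extends to a compactly supported diffeomorphism. The same holds in class $C^r$: write the embedding as a smooth one composed with a $C^1$-small perturbation of the identity, and cut off that perturbation. Hence each $f_s$ agrees near $Q'$ with some $\bar f_s\in\Diff^r(M)$.

The set $M\setminus Q$ is connected, so each of its points can be sent into $O$ by a smooth diffeomorphism compactly supported in $M\setminus Q$. By compactness, finitely many such diffeomorphisms $j_1,\dots,j_J$ suffice for all points of $M\setminus\inte Q'$. Put $j_0=\mathrm{id}$ and $\pi=1/(J+1)$. Let $\nu$ be the law of $\bar f_s\circ j_i$, where the index $i$ is uniform in $\{0,\dots,J\}$ and independent of $s$. A step of this RDS has the following properties.
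\begin{enumerate}[(a)]
\item From a point of $Q$, it is a step of the model.
\item From a point of $Q'$, it is a step of the model if $i=0$.
\item From a point outside $Q'$, for at least one value of $i$ it is a step of the model from a point of $O$.
\end{enumerate}

\medskip
\noindent\textbf{Step 2: Time spent outside $Q$.}
Let $N$ be the number of $n\ge0$ with $X_n^x\notin Q$. By (M2) and Markov's inequality, there is $N_0$ such that a model orbit starting in $Q'$ has, with probability at least $1-c_*/2$, at most $N_0$ times $n<\tau$ at which it lies outside $Q$. Condition on symbols for which this happens. By (a) and (b), the true orbit follows the model orbit up to time $\tau$ if the indices used at those times vanish. This has probability at least $\pi^{N_0}$.

For $x\notin Q'$, properties (c) and (M3) now give $\bP(N\le N_0)\ge\pi^{N_0+1}c_*/2$. For $x\in Q'$, with probability at least $\pi^{N_0}/2$ the orbit lies outside $Q$ at most $N_0$ times before it leaves $Q'$, if it ever does. The strong Markov property gives $\bP(N\le2N_0)\ge c$ for every $x\in M$. Applying it repeatedly, we get $\sup_x\bE N<\infty$.

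\medskip
\noindent\textbf{Step 3: Weak contraction.}
Fix $o\in I_0\times\{0\}$. Its orbit $X_n^o=(z_n',0)$ stays in $Q$. During a sojourn of $X^x$ in $Q$, that orbit is a model orbit $(z_n,v_n)$ which has not left $I\times B$, and
\[
d(X_n^x,X_n^o)\le C\left(|v_n|+|z_n-z_n'|\right).
\]
By (M1) and (M2), the sum of these distances over one sojourn has bounded conditional expectation at the start of the sojourn. There are at most $N+1$ sojourns. Therefore
\[
\sum_{n\ge0}\bE\left[d(X_n^x,X_n^o)\right]\le C(1+\bE N),
\]
and the triangle inequality gives weak contraction on average. The unique stationary measure is that of the model. The maps agree with those of the model near its support, so $\chi(\nu)=\chi$.
\end{proof}

\section{Weakly contracting RDSs with zero exponent}\label{sec:zero}

\subsection{Polynomial synchronization}\label{sec:slow}
We imitate the nonsmooth map $w\mapsto w-w^{1+\beta}$ with two auxiliary coordinates. The nonsmooth term is recorded in a coordinate $\xi$, multiplied by a high power of a coordinate $z$ to make it smooth. The factor is removed when $z$ returns from small values to order one.

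Fix $r\ge2$ and $1<p<q$. Put $\beta=1/q$ and $H(w)=|w|^\beta w$. Choose positive even integers $L,R$ with
\[
\gamma\coloneqq\beta+5/L<1/p,\qquad R>Lr.
\]
Let $I=[-1,1]$, $g_0(z)=(3+z)/8$ and $g_1(z)=z/2$. Let $g_2$ be a smooth diffeomorphism of $\bR$ with $0<g_2'\le2$, $g_2(I)\subset\inte I$, and $g_2(z)=2z$ for $|z|\le\frac14$. Set $c_0(z)=4^{-R}$ and $c_s(z)=(g_s(z)/z)^R$ for $s=1,2$. These are smooth positive functions.

Each symbol $s\in\{0,1,2\}$ has probability $\frac13$. With $v=(\xi,w)$, define $f_s(z,\xi,w)=(z',\xi',w')$ by
\begin{equation}\label{eq:slow}
\begin{gathered}
z'=g_s(z),\qquad w'=w-\frac\xi8,\\
\xi'=c_s(z)\left(\frac\xi2+\frac{z^R}{4}H(w')\,\psi(w'/z^L)\right).
\end{gathered}
\end{equation}
The function $z^RH(w)\psi(w/z^L)$ is smooth for $z\ne0$ and vanishes for $|w|\le z^L$. Its derivatives of order $j\le r$ are $O(|z|^{R-Lj})$ as $z\to0$, locally uniformly in $w$. It therefore extends by zero to a $C^r$ function. Each $f_s$ changes $w$, $\xi$ and $z$ in turn by increasing diffeomorphisms, so it is an orientation-preserving $C^r$ diffeomorphism of $\bR^3$.

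The mean Lipschitz constant of the maps $g_s$ is $\frac78$, which gives (M1). Along $v=0$ the derivative is triangular, with diagonal entries $g_s'(z)$, $c_s(z)/2$ and $1$. Since $g_0'g_1'g_2'\le\frac18$ and $c_0c_1c_2\le1$, the top exponent is $0$.

The set $I\setminus\{0\}$ is invariant. For $z$ in it, put $a=\xi/z^R$. Then \eqref{eq:slow} becomes
\begin{equation}\label{eq:a}
w'=w-\frac{z^Ra}{8},\qquad a'=\mu\left(\frac a2+\frac14H(w')\,\psi(w'/z^L)\right),
\end{equation}
where $\mu=1$ for $s=1,2$, and $0<\mu\le1$ for $s=0$. Let $\Delta$ be the distance from $a$ to the segment with endpoints $0$ and $H(w)$, and set
\[
\Phi=|w|+\Delta.
\]
If $\Phi\le1$, then $|\xi|\le\Phi$ and $|w|\le\Phi$.

\begin{lemma}\label{lem:mono}
If $z\in I\setminus\{0\}$ and $\Phi\le1$, then for every symbol
\[
\Delta'\le\tfrac34\Delta,\qquad \Phi'\le\Phi-\tfrac18\max(\Delta,|\xi|).
\]
\end{lemma}

\begin{proof}
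Let $\bar a$ be the point of the segment nearest to $a$, and put $\bar w=w-z^R\bar a/8$. Then $\bar w$ lies between $\frac78w$ and $w$, and $|w'-\bar w|\le\Delta/8$. In particular,
\begin{equation}\label{eq:w}
|w'|\le|w|-z^R|\bar a|/8+\Delta/8\le1.
\end{equation}
Since $|H(w)|\le(8/7)^2|H(\bar w)|$, we can write $\bar a/2=tH(\bar w)$ with $0\le t\le\frac34$. The point $\mu\bigl(t+\frac14\psi(w'/z^L)\bigr)H(w')$ belongs to the new segment. As $H$ is $2$-Lipschitz on $[-1,1]$, its distance from $a'$ is at most
\[
\frac\Delta2+\frac34\cdot2\cdot\frac\Delta8\le\frac34\Delta.
\]
Adding \eqref{eq:w} gives $\Phi'\le\Phi-(z^R|\bar a|+\Delta)/8$. Finally, $|\xi|\le z^R|\bar a|+\Delta$.
\end{proof}

\begin{lemma}\label{lem:rate}
Let $z_0\in I\setminus\{0\}$ and $\Phi_0\le1$. Then $\bE\Phi_n\le Cn^{-p}$ for $n\ge1$. If moreover $\Delta_0=0$ and $w_0>0$, then for every sequence of symbols $(w_n)$ is nonincreasing and $w_n\ge w_0(n+1)^{-q}$.
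\end{lemma}

\begin{proof}
Write $\phi=\Phi_0$, which we may assume positive. Let $t\ge1$ be the least integer with $2^{-Lt}\le\phi/4$. Suppose that the first symbols are one $0$, then $t$ ones, then $t$ twos. Then $z_1\in[\frac14,\frac12]$, $z_{t+1}=2^{-t}z_1$ and $z_{2t+1}=z_1$. We claim that
\begin{equation}\label{eq:drop}
\Phi_{2t+2}\le\phi-c\,2^{-t}\phi^{1+\beta}.
\end{equation}
Put $h=\frac14(\phi/2)^{1+\beta}\le\phi/8$. By Lemma~\ref{lem:mono}, we may assume that $\Phi_{2t+2}\ge\frac34\phi$ and that $\max(\Delta_n,|\xi_n|)\le h$ for $n\le2t+1$. For these $n$ we have $|w_n|\ge\phi/2$ and $|w_{n+1}-w_n|\le\phi/64$. Thus $w_n$ has constant sign, which by symmetry we take to be positive.

Now $a_{t+1}\ge-h$ and $\psi(w_{t+2}/z_{t+1}^L)=1$, so \eqref{eq:a} gives $a_{t+2}\ge h/2$. At each of the next $t-1$ steps we have $a'\ge a/2$. Hence $\xi_{2t+1}\ge4^{-R}2^{-t}h$, and Lemma~\ref{lem:mono} proves \eqref{eq:drop}.

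The prescribed symbols have probability $3^{-2t-1}$, and $18^{-t}\ge2^{-5t}\ge c\phi^{5/L}$. Since $\Phi$ never increases, we obtain
\[
\bE\Phi_{2t+2}\le\phi-c\phi^{1+\gamma}.
\]
Given $n\ge2$, choose an integer $T\le C\log n$ such that $2t+2\le T$ whenever $\phi\ge n^{-p}$. By the Markov property and Jensen's inequality, the numbers $m_j=(\bE\Phi_{jT}-n^{-p})_+$ satisfy $m_{j+1}\le m_j-cm_j^{1+\gamma}$. Thus $m_j\le C(j+1)^{-1/\gamma}$. Taking $j=\lfloor n/T\rfloor$ and using $1/\gamma>p$ gives the upper bound.

If $\Delta_0=0$, then $\Delta_n=0$ for all $n$. For $w_0>0$ this gives $w_n-w_n^{1+\beta}/8\le w_{n+1}\le w_n$. Hence $w_{n+1}^{-\beta}\le w_n^{-\beta}+1$, and the lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}(i)]
Since $g_0\ge\frac14$ on $I$, there is a closed ball $B$ centered at $0$ with $f_0(I\times B)\subset\{\Phi\le1\}$. The first symbol $0$ appears after three steps on average. If the orbit has not left $I\times B$ before that step, Lemma~\ref{lem:rate} applies from then on. As $p>1$, this proves (M2). Choose $\rho\in(0,1)$ with $[-\rho,\rho]^2\subset B$, and put
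\begin{equation}\label{eq:O}
O=\left\{\tfrac14<z<\tfrac12,\quad \tfrac\rho2<w<\rho,\quad 0<\xi<z^RH(w)\right\}.
\end{equation}
On $O$ we have $\Delta=0$ and $\Phi<\rho$, so $\tau=\infty$ for every sequence of symbols. This proves (M3). Proposition~\ref{prop:glue} gives a measure $\nu$ with $\chi(\nu)=0$, and we keep the notation of its proof.

For small $\rho'>0$, the set $\mathcal T$ of points over $I_0$ with $z\ne0$ and $\Phi\le\rho'$ lies in $Q$ and is forward invariant. Choose $n_1$ so that $\Phi_0\le1$ implies $\bP(\Phi_{n_1}\le\rho')\ge\frac12$ in the model. Model orbits from $O$ stay in $Q'$. So, by (b) and (c), an orbit starting outside $Q'$ reaches $\mathcal T$ within $n_1$ steps with probability at least $\pi^{n_1}/2$.

An orbit starting in $Q'$ reaches $\mathcal T$ or leaves $Q'$ within $n_1+1$ steps with probability at least $\pi^{n_1+1}/6$. For this, take the first symbol and all the indices equal to $0$. Hence the hitting time of $\mathcal T$ has exponential tails, uniformly in the initial point. Together with (M1) and Lemma~\ref{lem:rate}, this gives $\bE[d(X_n^x,X_n^o)]\le Cn^{-p}$, and so $u_n\le Cn^{-p}$.

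For the lower bound, take two points of $\mathcal T$ with the same base coordinates, one with $v=0$ and one with $v=(0,\rho')$. By Lemma~\ref{lem:rate}, their distance at time $n$ is at least $cn^{-q}$.
\end{proof}

\subsection{RDSs on surfaces}
Here a $C^2$ perturbation is amplified by a random factor with a heavy tail, of the kind studied by Kesten \cite{Kes}. A perturbation of relative size $\varepsilon$ then has an effect that is a fractional power of $\varepsilon$, as in the matrix products of Derrida and Hilhorst \cite{DH}.

\begin{proof}[Proof of Theorem~\ref{thm:B}(ii)]
Take $k=0$ and $v=(\xi,w)\in\bR^2$. Consider the random linear map
\begin{equation}\label{eq:L}
\mathcal L(\xi,w)=\begin{cases}(2\xi,\,w)&\text{with probability }0.52,\\ (\xi/400,\,w-\xi)&\text{with probability }0.48,\end{cases}
\end{equation}
and put $f(\xi,w)=\mathcal L(\xi+|w|^{1.01}w,\,w)$. The two values of $f$ are orientation-preserving $C^2$ diffeomorphisms that fix $0$. The exponents at $0$ are $0$ and $0.52\log2-0.48\log400<0$.

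Let $F$, $U$ and $\delta$ be as in Lemma~\ref{lem:U}. There is $s_1\in(0,1)$ such that $F'(s)\le-\frac12|s|^{-0.05}$ for $0<|s|\le2s_1$. For $w\neq0$, the nonlinear part of $f$ changes the slope $s=\xi/w$ into $\tilde s=s+\varepsilon$, where $\varepsilon=|w|^{1.01}$. By Lemma~\ref{lem:U},
\[
\bE\,U(f(v))\le U(v)\,\e^{E},\qquad E=F(\tilde s)-F(s)-c\min(1,|\tilde s|)^{0.95}.
\]
Let $v$ lie in a small closed ball $B$ centered at $0$. There are three cases.
\begin{itemize}
\item If $|\tilde s|\le\varepsilon$, the bound on $F'$ gives $E\le-c\varepsilon^{0.95}$.
\item If $\varepsilon<|\tilde s|\le s_1$, then $F(\tilde s)\le F(s)$, and again $E\le-c\varepsilon^{0.95}$.
\item If $|\tilde s|>s_1$, the uniform continuity of $F$ gives $E\le-c$.
\end{itemize}
In the first two cases $|v|\le C|w|$, so always $E\le-c|v|^{0.96}$. Since $\delta\le0.04$, we conclude that
\[
\bE\,U(f(v))\le U(v)-c|v|\qquad(v\in B).
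\]
For $w=0$ this follows directly from Lemma~\ref{lem:U}.

Summing up to time $\tau$ gives (M2). Moreover, $U(v_{n\wedge\tau})$ is a nonnegative supermartingale, so $\bP(\tau<\infty)\le U(v_0)/\inf_{v\notin B}U(v)$. This is at most $\frac12$ near $0$, which gives (M3). Proposition~\ref{prop:glue} completes the proof.
\end{proof}

\section{Weakly contracting RDSs with positive exponent}\label{sec:pos}

We add three coordinates to the model of Section~\ref{sec:slow}. One of them, $\sigma$, records the past of a second, independent sequence of symbols. The other two form a vector on which a linear cocycle acts. When $w\ne0$, rare small shears send the expanding direction of this cocycle almost exactly onto the contracting one. This is the mechanism behind the discontinuity of Lyapunov exponents in \cite{Boc} and in the H\"older example of \cite{BV}. In our setting the shear must be computed from the past alone, and must be a $C^r$ function of the current point.

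\subsection{The model}
Fix $r\ge2$ and $\chi>0$. Take the model \eqref{eq:slow} with $p=\frac32$ and $q=2$, with $B$, $\rho$ and $O$ as in \eqref{eq:O}. Put $K=16^{r+1}$. Let $\theta\in(0,1)$ be a parameter, to be fixed at the end, such that
\[
\varepsilon\coloneqq K\theta^{1/4}\le5^{-r-1}.
\]
The new symbols are letters $\ta,\tb$. They are equally likely and independent of the symbols $0,1,2$. Set
\[
g_\ta(\sigma)=\frac{1+\sigma}5,\quad g_\tb(\sigma)=\frac{3+\sigma}5,\quad
A_\ta=\begin{pmatrix}1&0\\0&K\end{pmatrix},\quad
A_\tb=\begin{pmatrix}1&0\\1&\theta\end{pmatrix}.
\]
Words are written in chronological order. For a word $W$, the maps $g_W$ and $A_W$ are the compositions in which the first letter acts first. Put $\alpha(W)=K^i\theta^j$ if $W$ has $i$ letters $\ta$ and $j$ letters $\tb$. By induction on the length of a word $U$,
\begin{equation}\label{eq:zeta}
A_{U\tb}=\begin{pmatrix}1&0\\ \zeta(U)&\alpha(U\tb)\end{pmatrix},
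\qquad \zeta(U)=1+\sum_W\alpha(W),
\end{equation}
where the sum is over the suffixes $W$ of $U$ that begin with $\tb$. Call a word \emph{thin} if at least a quarter of its letters are $\tb$. A thin word satisfies $\alpha(W)\le\varepsilon^{|W|}$.

Let $\varphi\colon\bR\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and supported in $(-\frac13,\frac43)$. Put $\varphi_W=\varphi\circ g_W^{-1}$. The maps $g_\ta$ and $g_\tb$ send $(-\frac13,\frac43)$ to disjoint subintervals of $[0,1]$. Hence $\varphi_W$ and $\varphi_{W'}$ have disjoint supports unless one word is a suffix of the other. Also, $\varphi_W(\sigma_n)=1$ if $\sigma_0\in[0,1]$ and the first $n$ letters end with $W$. Define
\[
Z(\sigma)=1+\sum_W\alpha(W)\varphi_W(\sigma),
\]
where the sum is over all thin words that begin with $\tb$. The words of length $j$ together contribute at most $C\varepsilon^j5^{rj}$ to the $C^r$ norm. Thus $Z$ is $C^r$ with bounded derivatives, and $1\le Z\le2$. The size of the shear is
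\begin{equation}\label{eq:kappa}
\kappa(\sigma,w)=\sum_{j\ge3}K^{-j}\,\psi(16^jw)\,\frac{\varphi_{\tb\ta^j}(\sigma)}{Z\bigl(g_{\tb\ta^j}^{-1}(\sigma)\bigr)}.
\end{equation}
The $j$th term has $C^r$ norm at most $CK^{-j}16^{rj}$. So $\kappa$ is $C^r$, with $0\le\kappa\le1$ and $\kappa(\sigma,0)=0$.

A letter $t$ acts on $(\sigma,\mathbf y)\in\bR\times\bR^2$ by $\sigma'=g_t(\sigma)$ and $\mathbf y'=P_t\mathbf y$, where
\[
P_\ta=\e^\chi A_\ta,\qquad
P_\tb=\e^\chi A_\tb\begin{pmatrix}1&-\kappa(\sigma,w)\\0&1\end{pmatrix}.
\]
Here $\sigma$ and $w$ are the values before the step. Together with \eqref{eq:slow}, this defines six orientation-preserving $C^r$ diffeomorphisms of $\bR^6$. Their base coordinates are $(z,\sigma)\in[-1,1]\times[0,1]$, and $v=(\xi,w,\mathbf y)$.

We use the norm $|\mathbf y|=|y_1|+|y_2|$. Then $\|P_t\|\le\Lambda\coloneqq\e^\chi K$, and $\Lambda$ does not depend on $\theta$. Let $\Pi_n$ be the product of the matrices used in the first $n$ steps.

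\subsection{Auxiliary results}
For $0<w\le1$, the \emph{level} of $w$ is the least $m\ge3$ with $16^mw>1$. Then $\psi(16^jw)=0$ for $3\le j<m$, and $\psi(16^jw)=1$ for $j>m$.

Put $\ell=2^m$. A \emph{block of level $m$} consists of $4\ell$ consecutive steps, each of which starts with $w$ of level $m$. The block is \emph{good} if its letters form a word
\[
\tb\,U\,\tb\,\ta^{m+1}\,\tb\,V,\qquad \ell\le|U|<2\ell,
\]
in which neither $U$ nor $V$ contains $\ta^m$, and all suffixes of $U$ and of $V$ are thin. In that case $\ell\le|V|<3\ell$.

\begin{lemma}\label{lem:block}
The product of the matrices $P_t$ over a good block has norm at most $\Lambda^{4\ell}\varepsilon^\ell$.
\end{lemma}

\begin{proof}
Each letter $\tb$ of the block, except the first, is preceded within the block by a word $\tb\ta^j$. Only the term with this index $j$ can contribute to \eqref{eq:kappa}. So, after the first step, the only nonzero shear is at the letter following $\ta^{m+1}$. There $\kappa=K^{-m-1}/Z_*$, where $Z_*$ is the value of $Z$ just after $U$ has been read.

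All suffixes of $U$ are thin. Hence $Z_*$ and $\zeta(U)$ differ only by the contribution of words longer than $U$, and
\[
0\le Z_*-\zeta(U)\le\sum_{j>\ell}\varepsilon^j\le\varepsilon^\ell.
\]
By \eqref{eq:zeta},
\[
\begin{pmatrix}1&-\kappa\\0&1\end{pmatrix}A_{U\tb\ta^{m+1}}
=\begin{pmatrix}1-\zeta(U)/Z_*&-\alpha(U\tb)/Z_*\\ K^{m+1}\zeta(U)&K^{m+1}\alpha(U\tb)\end{pmatrix}.
\]
The entries of the first row are at most $\varepsilon^\ell$ in absolute value, and those of the second are at most $2K^{m+1}$. This matrix is then multiplied on the left by $A_{\tb V}$, whose first column has norm at most $K^{3\ell}$ and whose second column has norm $\alpha(\tb V)\le\varepsilon^\ell$. The result has norm at most $3K^{3\ell}\varepsilon^\ell$.

The first letter of the block contributes a factor of at most $4$, and the scalars contribute $\e^{4\ell\chi}$. Since $12\le K^\ell$, the lemma follows.
\end{proof}

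\begin{lemma}\label{lem:good}
There is an absolute constant $c_{\mathrm g}>0$ such that a block of any level is good with probability at least $c_{\mathrm g}$.
\end{lemma}

\begin{proof}
Let $c'>0$ be the probability that a random walk from $0$ with equally likely steps $+3$ and $-1$ never becomes negative. A random word has all its suffixes thin with probability at least $c'$. This event is increasing in the set of positions of the letter $\tb$. So is the event that $m$ given letters are not all $\ta$.

By Harris's inequality \cite{Har}, increasing events of independent variables are positively correlated. A word of length at most $3\ell$ therefore has only thin suffixes and avoids $\ta^m$ with probability at least $c'(1-2^{-m})^{3\ell}\ge c'/64$. The $\ell$ choices of $|U|$ give disjoint events, each of probability at least $2^{-m-4}(c'/64)^2$. We can take $c_{\mathrm g}=2^{-16}(c')^2$.
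\end{proof}

We now fix $\theta$ so small that, in addition, $\Lambda\varepsilon^{c_{\mathrm g}/8}\le1$.

\begin{lemma}\label{lem:bounded}
There is $n_0$ such that, for all $(z_0,\xi_0,w_0)\in O$ and $\sigma_0\in[0,1]$,
\[
\bP\left(\sup_n\|\Pi_n\|\le\Lambda^{n_0}\right)\ge\frac12.
\]
\end{lemma}

\begin{proof}
Condition on $(w_n)$, which is independent of the letters. By Lemma~\ref{lem:rate}, this sequence is nonincreasing and $w_n\ge\frac\rho2(n+1)^{-2}$. Its levels $m_n$ are therefore nondecreasing, and $2^{m_n}\le C\sqrt n$ for $n\ge1$.

The steps of a given level form an interval. Cut each such interval into blocks, starting from the left. Among the first $n$ steps, each block has length at most $C\sqrt n$. At most $\sum_{m\le m_n}4\cdot2^m\le C\sqrt n$ of these steps lie outside the blocks completed by time $n$.

Let $\Gamma_n$ be the total length of the good blocks completed by time $n$. It is a sum of independent variables whose squared ranges add up to at most $Cn^{3/2}$. By Lemma~\ref{lem:good}, its mean is at least $c_{\mathrm g}(n-C\sqrt n)$. Hoeffding's inequality \cite{Hoe} gives
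\[
\bP(\Gamma_n<c_{\mathrm g}n/2)\le C\e^{-c\sqrt n},
\]
uniformly in $(w_n)$. Choose $n_0$ so that these bounds, summed over $n\ge n_0$, give at most $\frac12$. Then, with probability at least $\frac12$, Lemma~\ref{lem:block} yields
\[
\|\Pi_n\|\le\Lambda^n\varepsilon^{\Gamma_n/4}\le\left(\Lambda\varepsilon^{c_{\mathrm g}/8}\right)^n\le1\qquad\text{for all }n\ge n_0.
\]
For $n<n_0$ we always have $\|\Pi_n\|\le\Lambda^{n_0}$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
We check that the six maps form a local model, with the neighborhood $B\times\{|\mathbf y|\le1\}$. Condition (M1) holds for $z$ and for $\sigma$. By Lemma~\ref{lem:bounded}, condition (M3) holds on the open set
\[
(z,\xi,w)\in O,\qquad 0<\sigma<1,\qquad|\mathbf y|<\Lambda^{-n_0}.
\]

For (M2), the coordinates $(\xi,w)$ were treated in Section~\ref{sec:slow}, and the new exit time is no larger than the old one. The vector $\mathbf y$ expands in mean. Indeed, $0\le\kappa\le1$ and $K\ge3$ give
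\[
\frac{|P_\ta\mathbf y|+|P_\tb\mathbf y|}{2}\ge\frac{\e^\chi}2\bigl(|y_1|+K|y_2|+|y_1|-|y_2|\bigr)\ge\e^\chi|\mathbf y|.
\]
Summing up to the time $\tau\wedge N$, we get for every $N$
\[
(\e^\chi-1)\,\bE\sum_{n<\tau\wedge N}|\mathbf y_n|\le\bE|\mathbf y_{\tau\wedge N}|\le\Lambda.
\]
This proves (M2).

Along $v=0$ the derivative is block diagonal. Its blocks are the derivative of \eqref{eq:slow}, the number $\frac15$ and, since $\kappa(\sigma,0)=0$, the matrix $\e^\chi A_t$. The first two blocks have nonpositive exponents. The last has exponents $\chi$ and $\chi+\frac12\log(K\theta)<\chi$. The model thus has exponent $\chi$, and Proposition~\ref{prop:glue} proves the theorem.
\end{proof}

\section{Restrictions on the exponent}\label{sec:rigid}

\subsection{Uniformly weakly contracting RDSs}
A positive exponent separates two orbits at time $n$ if their initial distance has the right order of magnitude. That order depends on the future maps, but it can be guessed with probability $c/n$.

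\begin{proof}[Proof of Theorem~\ref{thm:C}(i)]
Let $\chi>0$ be the exponent and put $\varepsilon=\chi/4$. Take a two-sided stationary orbit $Z_n=F_n(Z_{n-1})$, with $Z_0$ independent of $(F_n)_{n\ge1}$. Write $A_{j,k}=D(F_k\circ\dots\circ F_{j+1})(Z_j)$. Given all these variables, choose a unit vector $v\in T_{Z_0}M$ uniformly at random.

There is $C_1$ such that, for each $n$, with probability at least $\frac12$ we have for all $0\le j\le k\le n$
\begin{equation}\label{eq:osel}
\begin{aligned}
\|A_{j,k}\|&\le C_1\e^{\chi(k-j)+\varepsilon(n-j)},\\
|A_{0,k}v|&\le C_1\e^{-(\chi-\varepsilon)(n-k)}|A_{0,n}v|.
\end{aligned}
\end{equation}
To see this, let $E_j$ be the top Oseledets space at time $j$. Oseledets' theorem with tempered constants \cite[Chapters 3 and 4]{Arn} gives a stationary sequence $(R_j)$ of finite random variables such that $R_j\le R_n\e^{\varepsilon|n-j|/2}$ and, for $j\le k$,
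\[
\|A_{j,k}\|\le R_j\e^{(\chi+\varepsilon/2)(k-j)},\qquad
\|A_{j,k}^{-1}|_{E_k}\|\le R_k\e^{-(\chi-\varepsilon)(k-j)}.
\]
This gives \eqref{eq:osel} with $R_n$ in place of $C_1$, and with $v$ replaced by its component $v^1$ in $E_0$. Almost surely $v^1\ne0$ and $|A_{0,k}v|/|A_{0,k}v^1|\to1$. These ratios are thus bounded above and below by random constants that do not depend on $n$, and \eqref{eq:osel} follows.

Assume \eqref{eq:osel}. For $t>0$ put $y=\exp_{Z_0}(tv)$ and $\delta=t|A_{0,n}v|$. As long as $v_k=\exp_{Z_k}^{-1}(G_k(y))$ is small, we have $v_{k+1}=A_{k,k+1}v_k+O(|v_k|^2)$. If $|v_j|\le2C_1\delta\e^{-(\chi-\varepsilon)(n-j)}$ for all $j<k$, then
\begin{align*}
|v_k-tA_{0,k}v|&\le C\delta^2\sum_{j<k}\e^{\chi(k-j)+\varepsilon(n-j)-2(\chi-\varepsilon)(n-j)}\\
&\le C\delta^2\e^{-(\chi-\varepsilon)(n-k)}.
\end{align*}
So there is $\delta_0>0$, independent of $n$, such that for $\delta\le\delta_0$ the induction continues up to $k=n$ and gives $d(Z_n,G_n(y))\ge\delta/2$.

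We always have $\bigl|\log|A_{0,n}v|\bigr|\le Cn$. Choose $\log t$ independently and uniformly in $[-C_2n,C_2n]$, with $C_2$ large. Given the other variables, $\delta\in[\delta_0/\e,\delta_0]$ with probability $1/(2C_2n)$. The pair $(Z_0,y)$ is independent of $(F_k)_{k\ge1}$, so $u_n\ge\bE[d(Z_n,G_n(y))]\ge c/n$.
\end{proof}

\subsection{RDSs in dimension one and on the projective space}
The argument is an averaged form of the classical distortion estimate in one-dimensional dynamics; see \cite{Nav}. Its last step is the usual passage from logarithms to small powers, as in \cite{LP,GS23}.

\begin{proof}[Proof of Theorem~\ref{thm:C}(ii)]
For $x\ne y$, let $\ell$ be the projective line through $x$ and $y$ in case (b), and let $\ell=M$ in case (a). Let $D(f,x,\ell)$ be the dilation of $f$ at $x$ along $\ell$. In case (a) it is $|f'(x)|$. In case (b), for unit vectors $x,y$, it is
\[
\frac{\|Ax\wedge Ay\|}{\|x\wedge y\|\,\|Ax\|^2}.
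\]
This is a multiplicative cocycle. There is $K$ such that $|\log D|\le K$ and
\[
\left|\log\frac{d(f(x),f(y))}{d(x,y)}-\log D(f,x,\ell)\right|\le K\,d(x,y).
\]
In case (a), use the mean value theorem for close points and the bi-Lipschitz bound for the others. In case (b), the left side equals $\bigl|\log\|Ax\|-\log\|Ay\|\bigr|$. Summing along an orbit, we get for $k\le n$
\begin{equation}\label{eq:dist}
\left|\bE\log\frac{d(X_k^x,X_k^y)}{d(x,y)}-\bE\log D(G_k,x,\ell)\right|\le K\lambda_n.
\end{equation}
The sequence $b_n=\sup_{x,\ell}\bE\log D(G_n,x,\ell)$ is subadditive.

\medskip
\noindent\textbf{Case 1: $b_N\ge0$ for all $N$.}
Fix $n$ and take $N>n(Kn+2)$. Choose $(x_0,\ell_0)$ such that the numbers $S_k=\bE\log D(G_k,x_0,\ell_0)$ satisfy $S_N\ge-1$. There is $j$ with $S_{j+k}-S_j\ge-1$ for all $k\le n$. Otherwise $S$ would drop by $1$ within every $n$ steps along a subsequence, giving $S_N\le-N/n+1+Kn<-1$.

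Let $(x,\ell)$ be independent of the maps and distributed as the image of $(x_0,\ell_0)$ at time $j$. Choose $y\in\ell$ at distance $d_0=\frac12\operatorname{diam}M$ from $x$. By \eqref{eq:dist} and Jensen's inequality,
\[
\bE\left[d(X_k^x,X_k^y)\right]\ge d_0\,\e^{-1-K\lambda_n}\qquad(k\le n).
\]
Summing over $k$ gives $\lambda_n\e^{K\lambda_n}\ge nd_0/\e$. Hence $\lambda_n\ge c\log n$.

\medskip
\noindent\textbf{Case 2: $b_N<0$ for some $N$.}
Then $b_n\le-cn$ for all large $n$. If $K\lambda_n\ge cn$ for all large $n$, we are done. Otherwise, \eqref{eq:dist} provides an $n$ for which
\[
Y_{x,y}=\log\frac{d(X_n^x,X_n^y)}{d(x,y)}\qquad\text{satisfies}\qquad\sup_{x\ne y}\bE\,Y_{x,y}<0.
\]
These variables are uniformly bounded, so $\sup_{x\ne y}\bE\,\e^{\alpha Y_{x,y}}<1$ for small $\alpha>0$. Iterating gives contraction on average for $d^\alpha$.
\end{proof}

\appendix
\section{}
We construct the Lyapunov function used in the proof of Theorem~\ref{thm:B}(ii). Put
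\[
F_1(s)=2\log\bigl(1+3\sqrt{|s|}\bigr),\qquad F_2(s)=8s-s^{0.95}\quad(s\ge0).
\]
Let $F=F_1$ on $(-\infty,0)$ and $F=\min(F_1,F_2)$ on $[0,\infty)$. For $s\ge\frac12$ we have $F_1(s)\le2sF_1(\frac12)<6s\le F_2(s)$. Thus $F=F_1$ outside $(0,\frac12)$, and $F$ is uniformly continuous.

\begin{lema}\label{lem:U}
For $v=(\xi,w)$ and $s=\xi/w$, let $U(v)=|w|^\delta\e^{\delta F(s)}$, extended by continuity to $w=0$. Let $\mathcal L$ be as in \eqref{eq:L}. For small $\delta\in(0,0.04]$, we have $c|v|^\delta\le U(v)\le C|v|^\delta$ and
\[
\bE\,U(\mathcal Lv)\le\left(1-c\min(1,|s|)^{0.95}\right)U(v)\qquad(v\ne0),
\]
where $|s|=\infty$ if $w=0$.
\end{lema}

\begin{proof}
Put $N(v)=\sqrt{|w|}+3\sqrt{|\xi|}$. Then $cN^{2\delta}\le U\le N^{2\delta}$, which gives the first assertion. Using $\sqrt{|w-\xi|}\le\sqrt{|w|}+\sqrt{|\xi|}$, we get
\[
\bE\,N(\mathcal Lv)\le\sqrt{|w|}+\bigl(0.48+1.56\sqrt2+0.072\bigr)\sqrt{|\xi|}\le N(v)-0.2\sqrt{|\xi|}.
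\]
Also $\sqrt{|\xi|}\ge\frac14\min(1,|s|)^{1/2}N(v)$. Jensen's inequality then proves the lemma at the points where $U=N^{2\delta}$.

At the remaining points, $0<s<\frac12$ and $F(s)=F_2(s)$. Both images $(\xi',w')$ have positive slope $s'$. Hence $U(\mathcal Lv)\le U(v)\e^{\delta Y}$, where
\[
Y=\log|w'/w|+F_2(s')-F_2(s),\qquad|Y|\le Cs^{0.95}.
\]
For the second map in \eqref{eq:L}, we have $\log|w'/w|\le-s$ and $F_2(s')\le s/25$. Since $0.52\cdot2^{0.95}>1.004$,
\begin{align*}
\bE Y&\le0.52\left(16s-(2s)^{0.95}\right)+0.48\left(-s+\tfrac s{25}\right)-8s+s^{0.95}\\
&\le-0.004\,s^{0.95}.
\end{align*}
Therefore $\bE\,\e^{\delta Y}\le1-0.004\,\delta s^{0.95}+C\delta^2s^{1.9}$, which suffices for small $\delta$.
\end{proof}

\end{document}
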